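# Sharp Bounds for Residual Error Estimators in Spectral Approximation of Flow Optimal Control Problems with $H^1$-Norm State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a residual estimator can follow the error of the $Q_N-Q_{N-2}$ approximation of a Stokes control problem with $H^1$-norm state constraint. The domain is a rectangle, treated as one spectral element or divided into a conforming mesh of shape-regular rectangles of common degree $N$. The gap of an estimator is the product of its best reliability and efficiency constants, taken over bounded data without oscillation. We show by explicit examples that every estimator that is monotone in the pointwise size of the residual has gap at least $cN^{1/4}$. This covers weighted $L^p$ norms with arbitrary weights. We also prove that weighting by the distance to the element boundary attains the order $N^{1/4}$. On one element, the estimator of Chen and Huang has gap of exact order $N$, and the best constant rescaling of its residual terms gives $N^{1/2}$. The optimal exponent is also $1/4$ for the Poisson equation on the same meshes, where the bounds of Melenk and Wohlmuth give $1+\varepsilon$.

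**AMS subject classifications:** 49M25, 65N15, 65N35, 76D07

**Key words:** Optimal control, state constraint, Stokes equations, spectral method, a posteriori error estimate, lower bound.

## 1. Introduction

In the numerical control of flows, an a posteriori estimator decides when to stop and where to refine. Spectral methods gain accuracy by raising the polynomial degree $N$, so the dependence of the estimator on $N$ is of direct concern. Residual estimators for spectral approximation of elliptic control problems were derived in [5]. Chen and Huang [4] treated Stokes control with a bound on the $H^1$-norm of the velocity. They proved that their estimator is reliable, and presented it as a step towards estimators equivalent to the error and towards adaptive spectral elements. For a related control problem in one dimension, an equivalent estimator is given in [9].

Residual estimators of high degree have been studied mainly for the Poisson equation. In one dimension, suitably weighted residuals give two-sided bounds independent of the degree [2]. In two dimensions, Melenk and Wohlmuth [10] weighted the residuals by powers of the distance to the element boundary. Their analysis allows triangles and variable degrees, and its upper and lower bounds differ by a factor $N^{1+\varepsilon}$ at best. It was carried over to the Stokes equations in [8]. Growth of the effectivity index with the degree is familiar from computations [3, 10]. Equilibrated flux estimators avoid this growth by solving local problems [3, 6]. To our knowledge, it has not been determined how much of the growth can be removed by a better choice of weights.

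We answer this question for conforming meshes of rectangles with bounded aspect ratio and uniform degree, including the single element of [4]. No estimator that is monotone in the pointwise size of the residual has a gap smaller than $cN^{1/4}$ (Theorem 4.1), and a distance weight attains this order (Theorem 3.2). The estimator of [4] has gap of exact order $N$ (Theorem 4.2). These are statements about worst-case constants, and the data in our examples depend on $N$.

The exponent has a simple origin. Galerkin orthogonality makes an element residual act as a functional on the element boundary, with a norm of $H^{-1/2}$ type. At distance $1/N$ from a corner, a polynomial of degree $N$ can vary on any length between $N^{-1}$ and $N^{-3/2}$. This changes the norm by the factor $(N^{1/2})^{1/2}$, while the pointwise size stays the same. Moving residuals between elements and edges is a classical device of equilibration [1], and the efficiency of the distance-weighted element term comes from [10]. The new parts are its reliability with the factor $N^{1/4}$ and the matching lower bound.

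Throughout, $\Omega\subset\mathbb R^2$ is a rectangle, and $c,C$ are positive constants independent of $N$ and of the mesh size. We write $A\simeq B$ if $cB\le A\le CB$. Section 2 relates the error of the control problem to its residuals. The two-sided estimates are proved in Section 3, and the lower bounds in Section 4.

## 2. Spectral approximation and residuals

In this section, we state the discrete problem and reduce its error to dual norms of residuals. Let $U=L^2(\Omega)^2$, $Y=H_0^1(\Omega)^2$, $Q=L_0^2(\Omega)$ and $\|y\|_1^2=\|y\|_0^2+\|\nabla y\|_0^2$. Given $\alpha,d>0$ and $y_0,u_0\in U$, the problem of [4] is
$$\min_{\|y\|_1\le d}\ \tfrac12\|y-y_0\|_0^2+\tfrac\alpha2\|u-u_0\|_0^2,\qquad -\Delta y+\nabla r=u,\quad \nabla\cdot y=0,\quad y|_{\partial\Omega}=0.$$
Put $a(y,w)=(\nabla y,\nabla w)$ and $b(w,r)=(r,\nabla\cdot w)$. The optimality conditions [4, (2.10)–(2.11)] are, for all $w\in Y$ and $\phi\in Q$,
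$$\begin{aligned}
&a(y,w)-b(w,r)=(u,w),&& b(y,\phi)=0,\\
&a(w,y^*)+b(w,r^*)=(y-y_0+\lambda(u+y),w),&& b(y^*,\phi)=0,\\
&y^*+\alpha(u-u_0)=0,&& \lambda\ge0,\quad \|y\|_1\le d,\quad \lambda(\|y\|_1-d)=0.
\end{aligned}\tag{2.1}$$

Let $\mathcal T$ be a conforming partition of $\Omega$ into rectangles $K$ of diameter $h_K$ and aspect ratio at most $\kappa$. The letter $E$ denotes an interior edge, of length $h_E$. For $N\ge2$, let $Q_N$ be the polynomials of degree at most $N$ in each variable, and set
$$X_N=\{v\in H_0^1(\Omega):v|_K\in Q_N\ \ \forall K\},\qquad Y_N=X_N^2.$$
The control space $U_N\subset U$ consists of the piecewise $Q_N$ fields, and the pressure space $M_{N-2}\subset Q$ of the piecewise $Q_{N-2}$ functions. Let $P_N$ be the $L^2$ projection onto $U_N$.

The discrete solution $(y_N,r_N,u_N,y_N^*,r_N^*,\lambda_N)$ satisfies (2.1) with $Y,Q,U,u_0$ replaced by $Y_N,M_{N-2},U_N,P_Nu_0$. It is unique, since the problem is strictly convex and the pair has no spurious pressures [12]. The choice $\mathcal T=\{\Omega\}$ is the method of [4]. As there, the total error is
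$$\|e\|=\|y-y_N\|_1+\|y^*-y_N^*\|_1+\|r-r_N\|_0+\|r^*-r_N^*\|_0+\|u-u_N\|_0+|\lambda-\lambda_N|.$$
We assume $\|y_0\|_0+\|u_0\|_0\le\Lambda$. Constants may depend on $\Omega,\kappa,\alpha,d,\Lambda$, but not otherwise on the data.

A *Galerkin residual* is a functional on $H_0^1(\Omega)$ that vanishes on $X_N$ and has the form
$$\mathcal R(v)=\sum_K(R,v)_K+\sum_E(J,v)_E,\tag{2.2}$$
where $R|_K\in Q_N$ and $J|_E$ is a polynomial of degree at most $N$. Its norm is $\|\mathcal R\|_{-1}=\sup\mathcal R(v)/\|\nabla v\|_0$. Taking the supremum over $H_0^1(\omega)$ defines $\|\mathcal R\|_{-1,\omega}$. Vector-valued residuals are treated componentwise.

The state and co-state residuals are
$$\begin{aligned}
\mathcal R(w)&=(u_N,w)-a(y_N,w)+b(w,r_N),\\
\mathcal R^*(w)&=(y_N-P_Ny_0+\lambda_N(u_N+y_N),w)-a(w,y_N^*)-b(w,r_N^*).
\end{aligned}$$
Both are Galerkin residuals, with
$$\begin{aligned}
R&=\Delta y_N-\nabla r_N+u_N,& J&=-[\![\partial_ny_N-r_Nn]\!],\\
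R^*&=\Delta y_N^*+\nabla r_N^*+y_N-P_Ny_0+\lambda_N(u_N+y_N),& J^*&=-[\![\partial_ny_N^*+r_N^*n]\!].
\end{aligned}$$
Here $[\![\cdot]\!]$ is the sum of the two traces, each taken with its outward normal. We also put
$$\xi=\|\nabla\cdot y_N\|_0+\|\nabla\cdot y_N^*\|_0+\|u_0-P_Nu_0\|_0,\qquad \mathrm{osc}=\|y_0-P_Ny_0\|_{-1}.$$
The standard projection estimate gives $\mathrm{osc}^2\le CN^{-2}\sum_Kh_K^2\|y_0-P_Ny_0\|_{0,K}^2$.

The first inequality below is essentially contained in the proof of [4, Theorem 3.1]. We give a proof because we need constants that are uniform in the data.

**Lemma 2.1.** *Let $\rho=\|\mathcal R\|_{-1}+\|\mathcal R^*\|_{-1}+\xi$. Then*
$$\|e\|\le C(\rho+\mathrm{osc}),\qquad \rho\le C(\|e\|+\mathrm{osc}).$$

*Proof.* Let $S$ map a force to its Stokes velocity, and let $B=S+S^2$. Both operators are self-adjoint and nonnegative on $U$, and $(Bv,v)=\|Sv\|_1^2$. By (2.1),
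$$(\alpha+S^2+\lambda B)u=f:=\alpha u_0+Sy_0.$$
Testing with $u$ gives $\alpha\|u\|_0^2+\lambda d^2\le\|f\|_0\|u\|_0$, so $\|u\|_0+\lambda\le C$. The same argument with the discrete Stokes operator gives $\|u_N\|_0+\lambda_N\le C$. The bound for $\rho$ now follows by subtracting (2.1) from the definitions of $\mathcal R,\mathcal R^*$ and using $\alpha(u_0-P_Nu_0)=\alpha(u-u_N)+y^*-y_N^*$.

Put $\epsilon=\rho+\mathrm{osc}$. Let $(\tilde y,\tilde r)$ and $(\tilde y^*,\tilde r^*)$ solve the continuous state and co-state equations with right-hand sides $u_N$ and $y_N-y_0+\lambda_N(u_N+y_N)$. Stability of the continuous Stokes problem gives
$$\|\tilde y-y_N\|_1+\|\tilde r-r_N\|_0+\|\tilde y^*-y_N^*\|_1+\|\tilde r^*-r_N^*\|_0\le C\epsilon.\tag{2.3}$$
Hence
$$\zeta:=(\alpha+S^2+\lambda_NB)u_N-f=\alpha(P_Nu_0-u_0)+\tilde y^*-y_N^*+(1+\lambda_N)S(\tilde y-y_N)$$
satisfies $\|\zeta\|_0\le C\epsilon$. With $w=u_N-u$ and $\delta=\lambda_N-\lambda$, we have
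$$\Big(\alpha+S^2+\tfrac{\lambda+\lambda_N}2B\Big)w+\tfrac\delta2B(u_N+u)=\zeta.\tag{2.4}$$

Test (2.4) with $w$. The term containing $\delta$ becomes $\frac\delta2(\|\tilde y\|_1^2-\|y\|_1^2)$. Complementarity gives $\delta(\|y_N\|_1^2-\|y\|_1^2)\ge0$, so (2.3) yields
$$\|w\|_0^2\le C\epsilon(\|w\|_0+|\delta|).$$
Testing (2.4) with $u_N+u$ gives $|\delta|\,\|\tilde y+y\|_1^2\le C(\epsilon+\|w\|_0)$. If $\delta\ne0$, one of $y,y_N$ has norm $d$. These functions and $\tilde y$ are bounded and lie within $C(\epsilon+\|w\|_0)$ of each other. Therefore $4d^2\le\|\tilde y+y\|_1^2+C(\epsilon+\|w\|_0)$. Since $\delta$ is bounded, we obtain $|\delta|\le C(\epsilon+\|w\|_0)$.

Together these bounds give $\|w\|_0+|\delta|\le C\epsilon$. The other errors follow from Stokes stability and (2.3). □

## 3. A posteriori error estimates

In this section, we compare the norm of a Galerkin residual with the explicit quantity
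$$\mu(\mathcal R)^2=\frac1{N^2}\sum_Kh_K\int_K\operatorname{dist}(x,\partial K)\,|R|^2\,dx+\frac1{N^2}\sum_Eh_E\|J\|_{0,E}^2.\tag{3.1}$$
The edge term carries $N^{-2}$ in place of the customary $N^{-1}$.

Let $I=(-1,1)$, and let $\hat K=I^2$ have coordinates $(s,t)$. Put $\sigma=\operatorname{dist}(\cdot,\partial\hat K)$. We write $\mathbb P_N$ for the polynomials of degree at most $N$ on $I$, $\Pi_N$ for the $L^2$ projection onto them, and $L_n$ for the Legendre polynomials. The kernel
$$D_n=\tfrac12(L_n'+L_{n+1}')=\sum_{i\le n}(i+\tfrac12)L_i$$
satisfies $(D_n,f)=(\Pi_nf)(1)$ and $\|D_n\|_0^2=D_n(1)=(n+1)^2/2$. We use the classical inequalities
$$\|p\|_\infty^2\le\tfrac12(N+1)^2\|p\|_0^2,\qquad \|p'\|_0\le CN^2\|p\|_0,\qquad p\in\mathbb P_N.\tag{3.2}$$
For $f$ on $I$, let $f_k$ be its coefficients in the orthonormal basis of multiples of $\cos(k\pi(t+1)/2)$, $k\ge0$. For $0\le\nu\le1$, we norm $H^\nu(I)$ by $\|f\|_\nu^2=\sum_k(1+k)^{2\nu}f_k^2$.

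**Lemma 3.1** ([10, Theorem 2.5]). *For $R\in Q_N$ on $\hat K$,*
$$\|R\|_0+\|\sigma\nabla R\|_0\le CN\|\sigma^{1/2}R\|_0.$$

Testing $R$ with $\sigma R\in H_0^1(\hat K)$ therefore gives
$$N^{-2}\|R\|_0\le CN^{-1}\|\sigma^{1/2}R\|_0\le C\|R\|_{-1,\hat K}.\tag{3.3}$$

**Lemma 3.2.** *For $n\ge1$ and $v\in H^1(\hat K)$, let $F_n(t)=\int_IL_n(s)\,\partial_sv(s,t)\,ds$. Then*
$$\|F_n\|_0\le n^{-1/2}\|\nabla v\|_0,\qquad \|F_n\|_{1/2}\le C\|\nabla v\|_0,\qquad \|F_n\|_{L^8(I)}\le Cn^{-1/8}\|\nabla v\|_0.\tag{3.4}$$
*Moreover, for $f\in H^{1/2}(I)$,*
$$|(\Pi_Nf)(\pm1)|\le C(\log N)^{1/2}\|f\|_{1/2}.\tag{3.5}$$

*Proof.* We first recall an argument from [7]; see also [11, §1.1]. For $f\in H^1(I)$, put $a_j=(L_j,f)$ and $b_j=(L_j,f')$. Then $b_{j-1}-b_{j+1}=(2j+1)a_j$. Telescoping and Parseval's identity give
$$b_n^2=\sum_{j=n+1,n+3,\dots}(2j+1)a_j(b_{j-1}+b_{j+1})\le C\|f\|_0\|f'\|_0.\tag{3.6}$$

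The first bound in (3.4) follows from $\|L_n\|_0^2\le1/n$. Let $v_k(s)$ be the cosine coefficients of $v(s,\cdot)$. By (3.6),
$$\sum_kk\,(F_n)_k^2\le C\sum_kk\|v_k\|_0\|v_k'\|_0\le C\|\partial_tv\|_0\|\partial_sv\|_0,$$
which gives the second bound. The third follows from the embedding $H^{3/8}(I)\subset L^8(I)$ and $\|F_n\|_{3/8}\le\|F_n\|_0^{1/4}\|F_n\|_{1/2}^{3/4}$.

For $f\in H^1(I)$, integration by parts gives $(\Pi_Nf)(1)=f(1)-\frac12(b_N+b_{N+1})$. By (3.2) and (3.6),
$$|(\Pi_Nf)(1)|^2\le C\min\{\|f\|_0\|f\|_1,\ N^2\|f\|_0^2\}.$$
Split $f\in H^{1/2}(I)$ into cosine blocks $f^i$ with $2^i\le1+k<2^{i+1}$. Then $|(\Pi_Nf^i)(1)|\le C\min\{1,N2^{-i/2}\}\|f^i\|_{1/2}$. The Cauchy–Schwarz inequality proves (3.5) at $1$, and symmetry proves it at $-1$. □

The next lemma is the main step.

**Lemma 3.3.** *Let $R\in Q_N$ be orthogonal to $Q_N\cap H_0^1(\hat K)$, and put $\mu_0=N^{-1}\|\sigma^{1/2}R\|_0$. There is a function $g$ on $\partial\hat K$, polynomial of degree at most $N$ on each side, such that*
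$$\|g\|_{0,\partial\hat K}\le CN(\log N)\mu_0,\tag{3.7}$$
$$|(R,v)_{\hat K}-(g,v)_{\partial\hat K}|\le CN^{1/4}\mu_0\|\nabla v\|_0\qquad\forall v\in H^1(\hat K).\tag{3.8}$$
*The left-hand side of (3.8) vanishes for $v\in Q_N$.*

*Proof.* The orthogonal complement of $\mathbb P_N\cap H_0^1(I)$ in $\mathbb P_N$ is $Z=\operatorname{span}\{L_N',L_{N+1}'\}$. Hence $R\in Z\otimes\mathbb P_N+\mathbb P_N\otimes Z$. Split $R$ into its four components of fixed parity in $s$ and $t$. They are orthogonal with respect to the weight $\sigma$, so it suffices to treat one of them. Thus we may assume
$$R=z(s)p(t)+q(s)\tilde z(t),\qquad z,\tilde z\in\{L_N',L_{N+1}'\},\quad p,q\in\mathbb P_N.\tag{3.9}$$
The pair $(p,q)$ may be replaced by $(p-\beta\tilde z,q+\beta z)$ for any real $\beta$.

*Step 1: a dyadic partition.* Let $N_0$ be a large absolute constant, and put
$$\bar k=\max\{0,\lfloor\log_2(N/N_0)\rfloor\},\qquad k_0=\lfloor\bar k/2\rfloor.$$
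Then $2^{\bar k}\simeq N$ and $2^{k_0}\simeq N^{1/2}$. Partition $I$ into
$$I_k=\{4^{-k-1}<1-|s|\le4^{-k}\}\quad(0\le k<\bar k),\qquad I_{\bar k}=\{1-|s|\le4^{-\bar k}\},$$
and set $|f|_k^2=N^{-1}2^{-k}\int_{I_k}f^2$. We claim that
$$|L_n'|_k\simeq1,\qquad n\in\{N,N+1\},\quad 0\le k\le\bar k.\tag{3.10}$$

For $N<N_0$ this is trivial. Otherwise we use $L_n'=\frac{n+1}2P_{n-1}^{(1,1)}$ and [13, Theorem 8.21.13]. Uniformly for $1/n\le\theta\le\pi/2$, these give
$$L_n'(\cos\theta)=\sqrt{2n/\pi}\,(\sin\theta)^{-3/2}\Big\{\cos\big((n+\tfrac12)\theta-\tfrac{3\pi}4\big)+O\big((n\theta)^{-1}\big)\Big\}.$$
The set $4^{-k-1}<1-\cos\theta\le4^{-k}$ is an interval of length $\simeq2^{-k}$ on which $\theta\simeq2^{-k}$. For $k\le\bar k$ and $N_0$ large, the square of the braces has mean between $1/4$ and $1$ there. This interval therefore contributes $\simeq N2^k$ to $\int(L_n')^2ds$. Since $|L_n'|\le CN^2$, the set $1-|s|\le4^{-\bar k-1}$ contributes at most $CN^2\simeq N2^{\bar k}$. By parity, (3.10) follows.

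*Step 2: control of $p$ and $q$.* On $I_l$, write $p=\beta_l\tilde z+p_l$ with $p_l\perp\tilde z$ in $L^2(I_l)$. On $I_k$, write $q=\gamma_kz+q_k$ with $q_k\perp z$ in $L^2(I_k)$. Then
$$R=(\beta_l+\gamma_k)\,z(s)\tilde z(t)+z(s)p_l(t)+q_k(s)\tilde z(t)$$
is an orthogonal decomposition in $L^2(I_k\times I_l)$. If $|k-l|\le1$, then $2^{-k-l}\le C(\sigma+N^{-2})$ on this set. By (3.10) and Lemma 3.1,
$$|\beta_l+\gamma_k|^2+|p_l|_l^2+|q_k|_k^2\le CN^{-2}\int_{\hat K}(\sigma+N^{-2})R^2\le C\mu_0^2,\qquad |k-l|\le1.$$
In particular, $|\beta_{l+1}-\beta_l|\le C\mu_0$ and $|\gamma_k|\le|\beta_k|+C\mu_0$. We use the freedom in (3.9) to make $\beta_{k_0}=0$. It follows that
$$|p|_k+|q|_k\le C(1+|k-k_0|)\mu_0.\tag{3.11}$$
Summing over $k$ gives $\|p\|_0+\|q\|_0\le CN(\log N)\mu_0$.

*Step 3: integration by parts.* With $z=L_n'$,
$$\int_{\hat K}z(s)p(t)v=\int_Ip(t)\big[v(1,t)-(-1)^nv(-1,t)\big]dt-\int_IpF_n\,dt.$$
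The first term on the right defines $g$ on the sides $s=\pm1$. The second term of (3.9) defines $g$ on the sides $t=\pm1$ in the same way. This proves (3.7). If $v\in Q_N$, then $F_n=0$, which proves the last assertion.

For general $v$, (3.4) and Hölder's inequality give
$$\|F_n\|_{0,I_k}\le C\min\{N^{-1/2},\,2^{-3k/4}N^{-1/8}\}\|\nabla v\|_0.$$
Since $\|p\|_{0,I_k}=N^{1/2}2^{k/2}|p|_k$, we obtain
$$\int_{I_k}|pF_n|\le C\min\{2^{k/2},\,N^{3/8}2^{-k/4}\}\,|p|_k\|\nabla v\|_0\le CN^{1/4}2^{-|k-k_0|/4}|p|_k\|\nabla v\|_0.$$
By (3.11), the sum over $k$ is at most $CN^{1/4}\mu_0\|\nabla v\|_0$. The term containing $q$ is treated symmetrically. □

**Theorem 3.1.** *Every Galerkin residual satisfies*
$$c\,\mu(\mathcal R)\le\|\mathcal R\|_{-1}\le CN^{1/4}\mu(\mathcal R),$$
*with constants depending only on $\kappa$.*

*Proof. Upper bound.* Write $\mu=\mu(\mathcal R)$. Since $\mathcal R$ annihilates the element bubbles, Lemma 3.3 applies to each element after scaling. It gives functions $g_K$ on $\partial K$ such that
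$$\mathcal R(v)=\sum_K\big[(R,v)_K-(g_K,v)_{\partial K}\big]+\mathcal C(v),\qquad \mathcal C(v)=\sum_E(j,v)_E,$$
where $j=J+g_K+g_{K'}$ on $E=\partial K\cap\partial K'$. The sum over $K$ is bounded by $CN^{1/4}\mu\|\nabla v\|_0$ and vanishes on $X_N$. Hence $\mathcal C$ also vanishes on $X_N$. By (3.7),
$$N^{-2}\sum_Eh_E\|j\|_{0,E}^2\le C(\log N)^2\mu^2.\tag{3.12}$$

A polynomial of degree at most $N$ on $E$ that vanishes at both ends extends to a function in $X_N$ that vanishes on all other edges. So $j$ is orthogonal to these polynomials. Let $\Pi_E$ be the $L^2(E)$ projection onto degree $N$. Then
$$(j,v)_E=(j,\Pi_Ev)_E=\sum_{V\in\partial E}\gamma_{E,V}(\Pi_Ev)(V),\qquad \gamma_{E,V}=(j,\phi_V)_E.$$
Here $\phi_V$ is any polynomial of degree at most $N$ that equals $1$ at the endpoint $V$ and $0$ at the other endpoint. On $I$ we may take $\frac{1+s}2D_{N-1}(s)/D_{N-1}(1)$, whose norm is at most $\sqrt2/N$. Thus (3.12) gives $\sum\gamma_{E,V}^2\le C(\log N)^2\mu^2$.

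Testing $\mathcal C$ with the bilinear hat function of an interior vertex $V$ shows that $\sum_{E\ni V}\gamma_{E,V}=0$. Let $\omega_V$ be the union of the elements at $V$. Let $c_V$ be the mean of $v$ over $\omega_V$ if $V$ is interior, and put $c_V=0$ otherwise. Then
$$\mathcal C(v)=\sum_V\sum_{E\ni V}\gamma_{E,V}\big(\Pi_E(v-c_V)\big)(V).$$
By (3.5), the trace theorem and the Poincaré or Friedrichs inequality, the last factor is at most $C(\log N)^{1/2}\|\nabla v\|_{0,\omega_V}$ in modulus. Consequently $\|\mathcal C\|_{-1}\le C(\log N)^{3/2}\mu\le CN^{1/4}\mu$.

*Lower bound.* By (3.3) and scaling, the contribution of $K$ to $\mu^2$ is at most $C\|\mathcal R\|_{-1,K}^2$. For an edge, scale so that $E=\{0\}\times I$. Let $\omega_E$ be the union of the two adjacent rectangles, and let $h\simeq1$ be the smaller of their widths. Take
$$v(s,t)=\max\{0,1-N^2|s|/h\}\ \min\{1,2(N+1)^2(1-|t|)\}\ J(t).$$
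By (3.2),
$$(J,v)_E\ge\tfrac12\|J\|_0^2,\qquad \|v\|_0\le CN^{-1}\|J\|_0,\qquad \|\nabla v\|_0\le CN\|J\|_0.$$
Inserting $v$ in (2.2) and using (3.3), we obtain
$$\|J\|_0\le C\big(N\|\mathcal R\|_{-1,\omega_E}+N^{-1}\|R\|_{0,\omega_E}\big)\le CN\|\mathcal R\|_{-1,\omega_E}.$$
The patches have bounded overlap, so the squares of the local dual norms sum to at most $C\|\mathcal R\|_{-1}^2$. □

Combining Lemma 2.1 with Theorem 3.1 gives the estimate for the control problem.

**Theorem 3.2.** *The estimator $\hat\eta=\mu(\mathcal R)+\mu(\mathcal R^*)+\xi$ satisfies*
$$\|e\|\le C\big(N^{1/4}\hat\eta+\mathrm{osc}\big),\qquad \hat\eta\le C\big(\|e\|+\mathrm{osc}\big).$$

## 4. Examples and lower bounds

In this section, we construct control problems with known discrete solutions and use them to bound the gap from below. We assume $N\ge6$.

Let $\bar y$ be the curl of the square of the biquadratic bubble of $\Omega$, normalized by $\|\bar y\|_1=d$. It is divergence free and belongs to $Y_N$. We take $\Lambda\ge2(d+\|\Delta\bar y\|_0+1)$.

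The *gap* $\Gamma_N(\eta)$ of an estimator $\eta$ is the infimum of $C_1C_2$ over all constants such that
$$\|e\|\le C_1\eta,\qquad \eta\le C_2\|e\|\tag{4.1}$$
for all $y_0,u_0\in U_N$ with $\|y_0\|_0+\|u_0\|_0\le\Lambda$. It is infinite if there are no such constants.

We consider estimators that are functions of
$$R,\quad J,\quad R^*,\quad J^*,\quad \nabla\cdot y_N,\quad \nabla\cdot y_N^*,\quad u_0-P_Nu_0,\quad y_0-P_Ny_0.$$
They may also depend in any way on $N,\mathcal T,\alpha,d$ and on $y_N,r_N,y_N^*,r_N^*,\lambda_N$. Such an estimator is *monotone* if it does not decrease when, with the other arguments fixed, the modulus of each component of $R$ is increased pointwise. No homogeneity or triangle inequality is required. Weighted $L^p$ norms with arbitrary nonnegative weights qualify, as do their quadrature versions and their sums or maxima over elements.

Choose an element $K_0$ with a side on $\partial\Omega$, and map it affinely to $\hat K$ so that this side becomes $s=1$. For $g\in\mathbb P_N$, define
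$$R_g=4|K_0|^{-1}D_N(s)g(t)\ \text{ in }K_0,\qquad R_g=0\ \text{ elsewhere}.$$
If $v\in H_0^1(\Omega)$, then $v(1,t)=0$. Also $(L_N+L_{N+1})(-1)=0$. Integration by parts therefore gives
$$(R_g,v)=-\int_IgF\,dt,\qquad F=\tfrac12(F_N+F_{N+1}).\tag{4.2}$$
In particular, $R_g$ is a Galerkin residual with $J=0$.

**Lemma 4.1.** *Let $0\ne g\in\mathbb P_N$, let $\epsilon>0$ be sufficiently small, and set*
$$u_0=-\Delta\bar y+(\epsilon R_g,0),\qquad y_0=2\bar y+u_0.$$
*Then the discrete solution is*
$$y_N=\bar y,\quad u_N=u_0,\quad \lambda_N=1,\quad y_N^*=0,\quad r_N=r_N^*=0.$$
*We have $R=(\epsilon R_g,0)$, while $J,R^*,J^*,\xi$ and $\mathrm{osc}$ vanish. Moreover, $\|e\|\simeq\epsilon\|R_g\|_{-1}$, and the state constraint is active in both the continuous and the discrete problem.*

*Proof.* The discrete state equation holds because $R_g$ annihilates $X_N$. The right-hand side of the discrete co-state equation is $\bar y-y_0+u_0+\bar y=0$. The other optimality conditions are immediate. If $\epsilon\|R_g\|_0\le1$, the data are bounded by $\Lambda$, and Lemma 2.1 gives the size of $\|e\|$. For small $\epsilon$ we have $|\lambda-1|\le\|e\|<1$, so $\lambda>0$. □

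Let $T_m$ be the Chebyshev polynomial of the first kind. With $m=\lfloor N/3\rfloor$ and $\Theta(t)=\big(\frac{1+t}2\big)^m$, define
$$g_1=\Theta\,T_m^2,\qquad g_2=\Theta\,T_m.$$
Both belong to $\mathbb P_N$, and $|g_1|\le|g_2|$ on $I$.

**Lemma 4.2.** *We have $\|R_{g_1}\|_{-1}\ge cN^{-1}$ and $\|R_{g_2}\|_{-1}\le CN^{-5/4}$.*

*Proof.* We use the bounds $\Theta\le e^{-m(1-t)/2}$ and $|\Theta'|\le me^{-m(1-t)/4}$ throughout. In particular, $\|\Theta\|_0\le Cm^{-1/2}$.

For the first estimate, take $v=\phi(s)\psi(t)$ in $K_0$ and $v=0$ elsewhere, where
$$\phi=\frac{L_{N-1}-L_{N+1}}{2N+1},\qquad \psi=m(1-t)\Theta.$$
Both factors vanish at $\pm1$, and $\phi'=-L_N$. The squared norms of $\phi,\phi',\psi,\psi'$ are bounded by constant multiples of $N^{-3},N^{-1},N^{-1},N$, respectively. Hence $\|\nabla v\|_0\le CN^{-1}$. By (4.2),
$$(R_{g_1},v)=\frac1{2N+1}\int_Im(1-t)\Theta^2T_m^2\,dt.$$
The integrand is nonnegative. Put $t=\cos\theta$ and restrict to $m^{-1/2}\le\theta\le2m^{-1/2}$. On this interval,
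$$\Theta\ge(1-1/m)^m\ge\tfrac14,\qquad m(1-t)\ge c,\qquad \sin\theta\ge cm^{-1/2}.$$
The integral of $\cos^2m\theta$ over it is at least $\frac12(m^{-1/2}-m^{-1})$. Thus $(R_{g_1},v)\ge cN^{-2}$, which proves the first estimate.

For the second estimate, $T_m$ has the primitive
$$W(\cos\theta)=-\frac{m\sin m\theta\,\sin\theta+\cos m\theta\,\cos\theta}{m^2-1},\qquad |W(t)|\le C\big(m^{-1}\sqrt{1-t}+m^{-2}\big).$$
It follows that $\|W\Theta\|_0+|W(1)|\le Cm^{-2}$ and $\|W\Theta'\|_0\le Cm^{-1}$. Since $\Theta(-1)=0$, integration by parts gives
$$|(g_2,f)|\le C\big(N^{-2}\|f\|_1+N^{-1}\|f\|_0\big),\qquad f\in H^1(I).$$
Split $F$ in (4.2) as $F^{\rm lo}+F^{\rm hi}$, where $F^{\rm lo}$ contains the cosine modes with $k\le N^{3/2}$. By (3.4),
$$\|F^{\rm lo}\|_1\le CN^{3/4}\|\nabla v\|_0,\quad \|F^{\rm lo}\|_0\le CN^{-1/2}\|\nabla v\|_0,\quad \|F^{\rm hi}\|_0\le CN^{-3/4}\|\nabla v\|_0.$$
Using $\|g_2\|_0\le CN^{-1/2}$ for the high modes, we conclude that
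$$|(g_2,F)|\le C\big(N^{-5/4}+N^{-3/2}+N^{-5/4}\big)\|\nabla v\|_0.\qquad\square$$

**Theorem 4.1.** *Let $N\ge6$, and let $\mathcal T$ be any mesh as in Section 2. Every monotone estimator satisfies*
$$\Gamma_N(\eta)\ge cN^{1/4},$$
*where $c$ does not depend on the estimator. The estimator $\hat\eta$ is monotone, and $\Gamma_N(\hat\eta)\simeq N^{1/4}$.*

*Proof.* Apply Lemma 4.1 to $g_1$ and $g_2$ with the same $\epsilon$. Denote the errors by $e^{(1)},e^{(2)}$ and the values of the estimator by $\eta^{(1)},\eta^{(2)}$. All arguments of the estimator except $R$ coincide, and $|R_{g_1}|\le|R_{g_2}|$ pointwise. Hence $\eta^{(1)}\le\eta^{(2)}$. If (4.1) holds, Lemma 4.2 gives
$$c\epsilon N^{-1}\le\|e^{(1)}\|\le C_1\eta^{(1)}\le C_1\eta^{(2)}\le C_1C_2\|e^{(2)}\|\le CC_1C_2\,\epsilon N^{-5/4}.$$
This proves the lower bound. The upper bound for $\hat\eta$ is Theorem 3.2. □

**Remark 4.1.** The exponent $1/4$ is also optimal for the Poisson equation on these meshes. Let $w_N\in X_N$ be the Galerkin approximation of the solution $w\in H_0^1(\Omega)$ of $-\Delta w=f$, and let $P_N$ denote the scalar projection. The functional $v\mapsto(P_Nf,v)-(\nabla w_N,\nabla v)$ is a Galerkin residual. Its norm differs from $\|\nabla(w-w_N)\|_0$ by at most $\|f-P_Nf\|_{-1}$, so Theorem 3.1 applies. The choices $f=R_{g_1}$ and $f=R_{g_2}$ both give $w_N=0$, and the proof of Theorem 4.1 carries over.

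Finally, let $\mathcal T=\{\Omega\}$ and consider the unweighted estimators
$$\eta_\tau=\tau\big(\|R\|_0+\|R^*\|_0\big)+\xi,\qquad\tau>0.$$
For data in $U_N$, the estimator of [4, Theorem 3.1] is $\eta_{1/N}$.

**Theorem 4.2.** *Let $\mathcal T=\{\Omega\}$ and $N\ge6$. Uniformly in $\tau$, the best constants in (4.1) for $\eta_\tau$ satisfy*
$$C_1\simeq\max\{1,\tau^{-1}N^{-3/2}\},\qquad C_2\simeq\max\{1,\tau N^2\}.$$
*In particular, $\Gamma_N(\eta_{1/N})\simeq N$. The smallest gap in this family has order $N^{1/2}$ and is attained by $\tau=N^{-3/2}$.*

*Proof.* We work in the coordinates of $\hat K$. Each component of $R$ or $R^*$ lies in the orthogonal sum of $Z\otimes\mathbb P_N$ and $(\mathbb P_N\cap H_0^1(I))\otimes Z$. It is therefore a sum of four orthogonal terms of the form $L_n'(s)p(t)$ or $p(s)L_n'(t)$, with $n\in\{N,N+1\}$. Such a term has $L^2$ norm $\sqrt{n(n+1)}\,\|p\|_0$. By (3.4), its dual norm is at most $n^{-1/2}\|p\|_0$. Together with (3.3), this gives
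$$cN^{-2}\|R\|_0\le\|R\|_{-1}\le CN^{-3/2}\|R\|_0,$$
and likewise for $R^*$. The upper bounds for $C_1$ and $C_2$ follow from Lemma 2.1. Three examples give the lower bounds.

First, $\|R_{g_1}\|_0\le CN^{1/2}$ and $\|R_{g_1}\|_{-1}\ge cN^{-1}$. By Lemma 4.1, $C_1\ge c\tau^{-1}N^{-3/2}$.

Second, let $m=\lfloor N/4\rfloor$, $G=(1-t^2)(T_m'/m^2)^4$ and $g=G'\in\mathbb P_N$. From $|T_m'|\le\min\{m^2,m(1-t^2)^{-1/2}\}$ we get $\|G\|_0\le CN^{-3}$. Since $g(1)=-2$, (3.2) gives $\|g\|_0\ge cN^{-1}$. Hence $\|G\|_0\le CN^{-2}\|g\|_0$. Split $F$ at the frequency $N^2$. As $G(\pm1)=0$,
$$|(g,F)|\le\|G\|_0\|(F^{\rm lo})'\|_0+\|g\|_0\|F^{\rm hi}\|_0\le CN^{-1}\|g\|_0\|\nabla v\|_0.$$
Since $\|R_g\|_0\simeq N\|g\|_0$, we have $\|R_g\|_{-1}\le CN^{-2}\|R_g\|_0$. By Lemma 4.1, $C_2\ge c\tau N^2$.

Third, let $w=\big((L_N-L_{N-2})(s)(1-t^2),0\big)$. Its divergence is a nonzero multiple of $L_{N-1}(s)(1-t^2)$, which is orthogonal to $M_{N-2}$. For small $\epsilon>0$, let $y_N$ be the positive multiple of $\bar y+\epsilon w$ with $\|y_N\|_1=d$. Put $u_0=-\Delta y_N$ and $y_0=2y_N+u_0$. As in Lemma 4.1, $y_N$ is the discrete state, with $u_N=u_0$, $\lambda_N=1$ and $y_N^*,r_N,r_N^*$ equal to zero. Now $R=R^*=0$, so Lemma 2.1 gives $\eta_\tau=\xi\simeq\|e\|>0$. Hence $C_1,C_2\ge c$. □

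## 5. Conclusions and future works

For the flow control problem with $H^1$-norm state constraint, the gap of the estimator in [4] has exact order $N$. A constant rescaling of its residual terms reduces this to $N^{1/2}$, and a distance weight reduces it to $N^{1/4}$. No monotone estimator does better, either on one element or on the rectangular meshes considered here. An estimator that is equivalent to the error uniformly in $N$ must therefore use more than the pointwise size of the residual, as equilibrated estimators do.

Our proofs rely on the tensor product structure in two dimensions and on a uniform degree. Variable degrees, hanging nodes and hexahedral elements are not covered. Extending Theorem 3.1 to these cases would be useful for $hp$-adaptive computation of optimal controls.
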